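# Federated Stochastic Bilevel Optimization with Stage-Aware Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant learning rates have been proposed for fully first-order federated bilevel optimization because a schedule reveals the training stage to attackers. We determine what this knowledge is worth. Suppose that an attacker controls everything the server receives in $k$ rounds, and that the server makes $p$ gradient queries per round. If the attacker picks its rounds by watching the broadcast models, the optimal number of rounds for finding an $\epsilon$-stationary point is
$$\Theta\Big(\frac1{\epsilon^2}+k+\frac{k}{p\epsilon}\Big).$$
The lower bound holds for every algorithm, whatever its learning rate. The upper bound is attained by a new algorithm that audits its past gradients at all time scales and rewinds. In contrast, an attacker who knows only the round index costs $\tilde\Theta(\epsilon^{-2}+k)$ rounds already for $p=1$. With noise-free devices, one function value per round also removes the last term. To our knowledge, these results are new even for single-level nonconvex optimization.

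## 1 Introduction

We study the federated stochastic bilevel problem
$$\min_{x}\ \mathcal L(x)\triangleq f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\tag{1}$$
where $f=\frac1N\sum_{n=1}^Nf^{(n)}$ and $g=\frac1N\sum_{n=1}^Ng^{(n)}$. Device $n$ can sample gradients of $f^{(n)}$ and $g^{(n)}$. The function $f$ may be nonconvex, and $g$ is strongly convex in $y$. A point $x$ is $\epsilon$-stationary if $\|\nabla\mathcal L(x)\|\le\epsilon$.

[Zhang et al., 2026] solve (1) with gradients alone. They require a constant learning rate for a security reason: a decaying schedule tells each device how far training has progressed, and an attacker might exploit this. Their analysis assumes honest devices, so it does not examine that reason. We ask:

> *How much is knowledge of the training stage worth to an attacker, and what must the server do to make it worthless?*

We give the attacker $k$ rounds in which it controls all that the server receives. One malicious participant has this power under secure aggregation [Bonawitz et al., 2017], since the server sees only a sum.

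An attacker who cannot choose its rounds is weak. If each round is corrupted independently with probability $1/3$, then logarithmically many repetitions of each query defeat it. We compare two better-informed attackers. A *clock-aware* attacker knows the round index, which is what a schedule reveals. A *stage-aware* attacker also reads the progress of training from the broadcast model.

Against either one, repeating every query $2k+1$ times gives $O((k+1)\epsilon^{-2})$ rounds. We are not aware of a better published bound for general $k$. Improving it meets three obstacles.

- First, the damage grows faster than the number of lies. A burst of $j$ false reports can move the iterate by order $j\epsilon$ and raise the loss by order $j^2\epsilon^2$. This undoes $j^2$ honest steps, and on a nonconvex landscape later gradients need not show any trace of it.
- Second, gradients do not reveal the loss, so the server must recheck its past. The checks can be corrupted too. Rewinding after every discrepancy would let one lie erase a long stretch of honest work.
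- Third, false reports also disturb the lower-level variables, and the joint update direction is not a gradient.

Our contributions are the following.

- We give a fully first-order algorithm with a constant step length that needs $O(\epsilon^{-2}+k+k/(p\epsilon))$ rounds against a stage-aware attacker. It does not need to know $k$. With $p\asymp1/\epsilon$, it tolerates a constant fraction of corrupted rounds at the optimal attack-free rate.
- We prove a matching lower bound for all randomized algorithms. The attack never uses the round index, so hiding the schedule cannot stop it.
- We show that the clock alone is worth at most logarithmic factors, and that function values neutralize the stage-aware attacker.

| Attacker | Replies | Optimal number of rounds |
|---|---|---|
| stage-aware | gradients, $p$ queries per round | $\Theta(\epsilon^{-2}+k+k/(p\epsilon))$ |
| clock-aware | gradients, $p=1$ | $\tilde\Theta(\epsilon^{-2}+k)$ |
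| stage-aware | exact gradients and value of $f$, $p=1$ | $\Theta(\epsilon^{-2}+k)$ |

## 2 Related Works

### 2.1 Federated Stochastic Bilevel Optimization

With honest devices, [Li et al., 2023] reach an $\epsilon$-stationary point in $O(\epsilon^{-2})$ rounds using second-order oracles. [Zhang et al., 2026] use only gradients and need $O(\epsilon^{-4})$ rounds, building on the penalty method of [Kwon et al., 2023].

The direction field that we use is due to [Dagréou et al., 2022]. Its finite-difference form appears in [Yang et al., 2023], and a related coupling appears in [Kwon et al., 2024]. Our potential is an exact augmented Lagrangian in the style of [Di Pillo and Grippo, 1979].

### 2.2 Optimization with Corrupted Gradients

Most Byzantine-robust methods need an honest majority in every round, e.g., [Karimireddy et al., 2021]. [Dorfman et al., 2024] keep this requirement and let the faulty workers change identity. [Malinovsky et al., 2023] tolerate fully corrupted rounds on nonconvex problems, but these rounds arise from random client sampling. Adversarial timing under a total budget has been studied for convex losses [Zhang and Cutkosky, 2025; Gösgens and Van Parys, 2025].

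Our model is a continuous version of searching with lies [Rivest et al., 1980]. Hierarchical rewinding comes from interactive coding [Schulman, 1992], and backtracking comes from [Feige et al., 1994]. Theorems 4.7 and 4.8 adapt these two ideas. Our hard instance is a version of the periodic function that [Chewi et al., 2023] use for honest oracles. The main new tool is the audit and its analysis, which use pairwise independent hashing [Carter and Wegman, 1979] and a Calderón–Zygmund stopping argument.

## 3 Algorithm Design

### 3.1 Problem Definition

In each round, the server broadcasts at most $p$ *queries* $(x,y,z)$. Every device returns stochastic gradients of its two losses at $(x,y)$ and $(x,z)$, on mini-batches of any size. In at most $k$ *corrupted* rounds, the attacker replaces all replies by arbitrary vectors. The other rounds are *clean*.

A **stage-aware** attacker decides whether to corrupt a round after seeing its queries and the whole history. A **clock-aware** attacker fixes the set of corrupted rounds in advance, knowing the losses and the algorithm but not the server's random choices. Both choose the content of their lies adaptively.

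### 3.2 Our Algorithm

**Reports.** Let $\kappa$ be the condition number defined in Section 4.1. The server's state is $w=(x,z,v)$ in $\mathcal W=\{w:\|v\|\le\kappa\}$, starting from $w_0=(x_0,z_0,0)$. Define $D=(D_x,D_z,D_v)$ by
$$D_x=\nabla_1f+\nabla^2_{12}g\,v,\qquad D_z=\nabla_2g,\qquad D_v=\nabla_2f+\nabla^2_{22}g\,v,$$
with all derivatives taken at $(x,z)$.

No Hessian is computed. To query $w$, the server broadcasts $(x,y,z)$ with $y=z+v/\lambda$, where $\lambda$ is the penalty parameter. It then estimates
$$(\hat D_x,\hat D_v)=\nabla f(x,y)+\lambda\big(\nabla g(x,y)-\nabla g(x,z)\big),\qquad \hat D_z=\nabla_2g(x,z).\tag{2}$$
We call the resulting vector $m$ the *report*, and $\|m-D(w)\|$ its *error*. Lemma A.1 makes all clean errors at most a prescribed level $u$, using only sums over devices.

**Steps.** A report is *flagged* if $\|m\|\le\tau$, and then the state stays where it is. Otherwise the state moves to
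$$S(w,m)=\Pi_{\mathcal W}\Big(w-\frac{\eta}{\|m\|}(\alpha m_x,m_z,m_v)\Big).$$
A *path* is a sequence of such steps starting at $w_0$. An *epoch* consists of $s$ consecutive steps, and its first state is its *anchor*. The server stores the epochs of its current path in a stack with positions $1,2,\dots,2M$, where $M$ is a power of two.

**Audits.** A *block* is an interval $I=\{qj+1,\dots,(q+1)j\}$ with $q\ge0$ an integer and $j=2^r\le M$. It is audited during the next block $I^+=I+j$. The audit has $j$ tests, one for each position of $I^+$.

Let $b\ge0$ be the largest integer with $s4^b\le j$, or $b=0$ if there is none. Put $a=r-b$.

- If $b=0$, every test selects all of $I$.
- If $b>0$, split $I$ into $2^a$ cells of $2^b$ consecutive positions. Label the cells by the field $\mathbb F_{2^a}$, and the positions within a cell by $\mathbb F_2^b$. Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_{2^a}\to\mathbb F_2^b$. The test $(\phi,\beta)\in\mathbb F_{2^a}\times\mathbb F_2^b$ selects position $\pi(\phi c)+\beta$ in each cell $c$.

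A test queries the anchors of the selected epochs again. It *raises an alarm* if the average distance between the stored and the fresh reports exceeds $31u$. The block *fails* if at least half of its tests raise an alarm, and it *passes* otherwise.

> **Algorithm 1: FedAudit-FO**
>
> Start with an empty stack and an empty list $\mathcal C$. Repeat until $R$ rounds have been used:
>
> 1. Extend the path on the stack by $s$ steps, one per round. For every flagged report, append the current $x$ to $\mathcal C$.
> 2. Run all tests assigned to the next stack position, $p$ queries per round. Push the epoch together with the test outcomes.
> 3. Apply the first of these rules that matches, if any.
>    - **Rule 1.** If two consecutive reports of the path differ by more than $3u$, delete the top two epochs (or the only one).
>    - **Rule 2.** If the new epoch completes the audit of a block that fails, choose one such block $I$ and delete $I\cup I^+$.
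>    - **Rule 3.** If the stack holds $2M$ epochs, delete all of them.
>
> Output a uniformly random entry of $\mathcal C$. Entries of $\mathcal C$ are never deleted.

An audit ignores a few isolated lies. It reacts to the average error on a block, which is the quantity that controls the lost progress.

## 4 Convergence Analysis

### 4.1 Assumption

We scale $f$ and $g$ so that their smoothness constants are at most one.

**Assumption 4.1.** $\nabla f$ is $1$-Lipschitz, and $\|\nabla_2f\|\le1$.

**Assumption 4.2.** $\nabla g$ and $\nabla^2g$ are $1$-Lipschitz, and $g(x,\cdot)$ is $(1/\kappa)$-strongly convex.

**Assumption 4.3.** Samples are independent. The stochastic gradients are unbiased with variance at most $\sigma^2$, and those of $g^{(n)}$ are $1$-Lipschitz in mean square.

**Assumption 4.4.** $\mathcal L(x_0)-\inf\mathcal L\le\Delta$ for some $\Delta\ge1$, and $\|z_0-y^*(x_0)\|\le1$.

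No bound on heterogeneity is needed. We take $\epsilon\le1/2$ and write $T=\Delta/\epsilon^2$. Constants in upper bounds depend only on $\kappa$, and constants in lower bounds are absolute.

### 4.2 Convergence Rate

Let $C_1=C_1(\kappa)$ be the constant of Lemma A.3, and set
$$\alpha=\frac1{(28\kappa^5)^2},\quad \tau=\frac{\epsilon}{20\kappa^3},\quad u=\frac{\alpha\tau}{16(13C_1+1)},\quad \eta=\frac u{4\kappa},\quad T_0=\Big\lceil\frac{19\kappa^5\Delta}{\eta u}\Big\rceil,\quad s=\Big\lceil\frac{\sqrt{T_0}}p\Big\rceil.\tag{3}$$
Let $M$ be the least power of two with $sM\ge T_0$. Then $\eta\le u\le\tau$, $T_0=O(T)$ and $sM\le2T_0$. All proofs are in Appendix A.

**Theorem 4.5.** Let Assumptions 4.1–4.4 hold. There is $C=C(\kappa)$ such that, for all $p\ge1$, $k\ge0$ and
$$R\ge C\Big(T+k+\frac{k\sqrt T}{p}\Big),$$
Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $9/10$ against every stage-aware attacker.

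**Theorem 4.6.** Let $T$ exceed an absolute constant. Suppose that a randomized algorithm uses $R$ rounds and outputs an $\epsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumptions 4.1–4.4 and against every stage-aware attacker. Then
$$R=\Omega\Big(T+k+\frac{k\sqrt T}{p}\Big),$$
even if the devices are identical and noise-free. The bound $\Omega(T+k)$ remains valid for clock-aware attackers, and also when replies include function values.

**Theorem 4.7.** Under Assumptions 4.1–4.4, there is an algorithm with $p=1$ that, given $k$, uses $O((T+k)\log^2(T+k))$ rounds and succeeds with probability at least $9/10$ against every clock-aware attacker.

**Theorem 4.8.** Let Assumptions 4.1–4.4 hold with $\sigma=0$, and let the replies also contain $f^{(n)}(x,z)$. There is an algorithm with $p=1$ that, given $k$, uses $O(T+k)$ rounds and succeeds with probability at least $9/10$ against every stage-aware attacker.

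**Remark 4.9.** The largest fraction of rounds that can be conceded to a stage-aware attacker is
$$\Theta\big(\min\{1,\ p\epsilon/\sqrt\Delta\}\big).$$
Above this order, running longer does not help. For a clock-aware attacker the fraction is at least $\Omega(1/\log^2T)$, already with $p=1$. The dangerous information is therefore in the model rather than in the schedule.

**Remark 4.10.** If the server holds the validation loss $f$, it can evaluate $f$ itself. Theorem 4.8 then needs only lower-level gradients from the devices.

**Remark 4.11.** Take $f(x,y)=F(x)$ and $g(x,y)=y^2/2$, and rescale. For $L$-smooth single-level problems, the optimal number of rounds is then $\Theta\big(L\Delta/\epsilon^2+k+k\sqrt{L\Delta}/(p\epsilon)\big)$, with absolute constants.

### 4.3 Proof Sketch

We measure progress by the potential
$$\Psi(w)=\Lambda(w)+14\kappa^5\|D_z\|^2+2\kappa\|D_v\|^2,\qquad \Lambda(w)=f(x,z)+\langle v,\nabla_2g(x,z)\rangle.$$
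An unflagged step decreases $\Psi$ by order $\epsilon^2$, minus a term linear in its error. Hence a long path with small *average* error has many flagged steps.

It remains to show that the attacker pays for every deletion. Call an epoch *corrupted* if any of its rounds is corrupted. Let $e_i$ be the error of the stored report at the anchor of epoch $i$, and let $\bar e(I)$ be the mean of $e_i$ over $I$.

Rule 1 forces the errors to vary slowly, so a sparse test estimates $\bar e(I)$ well. As a result, framing a block with $\bar e(I)\le7u$, or hiding one with $\bar e(I)\ge64u$, costs $|I|/4$ corrupted epochs. The difficult case is a block that deserves to fail, since a short burst of lies can create a large total error. The next lemma shows that concealing this error at the smaller scales was already expensive.

**Lemma 4.12.** Suppose that $I\cup I^+$ is on the stack, that consecutive reports of the path differ by at most $3u$, and that every proper sub-block of $I$ has passed. If $\bar e(I)>7u$, then $I\cup I^+$ contains more than $|I|/352$ corrupted epochs.

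A deletion removes the corrupted epochs that pay for it. No lie is charged twice, which is why the $\log M$ scales cost no logarithmic factor.

## 5 Conclusions

We determined the round complexity of fully first-order federated bilevel optimization under adversarially timed corruption. With one query per round, reading the stage from the model multiplies the value of each corrupted round by order $1/\epsilon$, and no learning rate prevents this. Order $1/\epsilon$ gradient queries per round are necessary and sufficient to cancel the advantage.

The bounds for stage-aware attackers are tight in $\epsilon,\Delta,k$ and $p$. We have not optimized the dependence on $\kappa$, the mini-batch sizes or the server's memory, and our protocol has no adaptive local steps. A squared logarithm separates the two bounds for clock-aware attackers. The study is theoretical and reports no experiments.

## A Appendix

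### A.1 Fundamental Lemmas

**Lemma A.1.** Let $\zeta\in(0,1]$ and $\lambda=4\kappa^2/\zeta$. Using $O\big((1+\frac{\sigma^2+\kappa^2}{N\zeta^2})\log(20pR)\big)$ samples per device and query, the server can ensure, with probability at least $19/20$, that all clean reports in $R$ rounds have error at most $\zeta$.

*Proof.* Since $\|v\|\le\kappa$, Taylor's formula gives
$$\|\hat D-D\|\le\frac\kappa\lambda+\frac{\kappa^2}{2\lambda}\le\frac\zeta2.$$
Each device evaluates its version of (2) with the same sample at $y$ and $z$. By Assumption 4.3, one such estimate has variance at most $3\sigma^2+2\kappa^2$.

Average over all devices and over $\lceil400(3\sigma^2+2\kappa^2)/(N\zeta^2)\rceil$ samples per device. By Chebyshev's inequality, the average is within $\zeta/6$ of $\hat D$ with probability at least $0.9$.

Now apply the median trick [Nemirovski and Yudin, 1983] to $G=\lceil4\ln(20pR)\rceil$ independent averages. Report one that is within $\zeta/3$ of more than half of them, or an arbitrary one if none exists. By Hoeffding's inequality, more than half are within $\zeta/6$ of $\hat D$, except with probability $e^{-G/4}$. When that holds, the report is within $\zeta/2$ of $\hat D$. A union bound over at most $pR$ queries finishes the proof. ∎

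For Algorithm 1 we take $\zeta=u$ and work on this event.

**Lemma A.2.** The following hold on $\mathcal W$.

(a) $D$ is $4\kappa$-Lipschitz.

(b) $\|\nabla\mathcal L(x)\|\le10\kappa^3\|D(w)\|$.

(c) $\Psi(w)\ge\inf\mathcal L$, and $\Psi(w_0)-\inf\mathcal L\le18\kappa^5\Delta$.

*Proof.* (a) The pair $(D_x,D_v)=\nabla f+\nabla^2g\,(0,v)$ is $(1+\kappa)$-Lipschitz in $(x,z)$ and $1$-Lipschitz in $v$. The map $D_z$ is $1$-Lipschitz. These constants sum to at most $4\kappa$.

(b) Let $w'=(x,y^*(x),v)$. Strong convexity gives $\|w-w'\|\le\kappa\|D_z(w)\|$. By the implicit function theorem,
$$\nabla\mathcal L(x)=D_x(w')-\nabla^2_{12}g\,[\nabla^2_{22}g]^{-1}D_v(w'),$$
where the Hessians are taken at $(x,y^*(x))$ and the terms in $v$ cancel. With (a), this gives $\|\nabla\mathcal L(x)\|\le(1+\kappa)(1+4\kappa^2)\|D(w)\|$.

(c) The gradient of $\Lambda$ in $z$ is $D_v$, which is $2\kappa$-Lipschitz in $z$. Hence
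$$\mathcal L(x)=\Lambda(w')\le\Lambda(w)+\kappa\|D_z\|\|D_v\|+\kappa^3\|D_z\|^2\le\Psi(w).$$
At $w_0$ we have $\Lambda\le\mathcal L(x_0)+1$, $\|D_z\|\le1$ and $\|D_v\|\le1$. So $\Psi(w_0)-\inf\mathcal L\le\Delta+1+14\kappa^5+2\kappa\le18\kappa^5\Delta$. ∎

**Lemma A.3.** There is $C_1=C_1(\kappa)$ with the following property. If $w\in\mathcal W$, $\|m\|\ge\eta>0$ and $e=\|m-D(w)\|$, then
$$\Psi(S(w,m))\le\Psi(w)-\eta\Big(\frac\alpha8\|m\|-C_1e-C_1\eta\Big).$$

*Proof.* Let $A=28\kappa^5$, so that $\alpha=A^{-2}$. Write $D=D(w)$, and let $X,Z,V$ be the norms of $D_x,D_z,D_v$. Put $d=S(w,m)-w$, so $\|d\|\le\eta$. Below, $C$ depends only on $\kappa$.

Let $H=\nabla^2_{22}g(x,z)$ and $\bar H=\int_0^1\nabla^2_{22}g(x,z+td_z)\,dt$. Both have eigenvalues in $[1/\kappa,1]$, and
$$\|D_z(w+d)-D_z-\bar Hd_z\|\le\|d_x\|,\qquad \|D_v(w+d)-D_v-Hd_v\|\le2\kappa(\|d_x\|+\|d_z\|).$$
Moreover, $\nabla\Lambda=(D_x,D_v,D_z)$ is $4\kappa$-Lipschitz on $\mathcal W$. Expanding the squares in $\Psi$ gives $\Psi(w+d)-\Psi(w)\le\Gamma(d)+C\eta^2$, where
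$$\begin{aligned}\Gamma(d)={}&\langle D_x,d_x\rangle+\langle D_v,d_z\rangle+\langle D_z,d_v\rangle+A\big(\langle D_z,\bar Hd_z\rangle+Z\|d_x\|\big)\\&+4\kappa\big(\langle D_v,Hd_v\rangle+2\kappa V(\|d_x\|+\|d_z\|)\big).\end{aligned}$$
With $\bar H$ held fixed, $\Gamma$ is positively homogeneous and $C\|D\|$-Lipschitz. For $d^*=-(\alpha D_x,D_z,D_v)$,
$$\Gamma(d^*)\le-\alpha X^2-28\kappa^4Z^2-4V^2+10\kappa^2ZV+\alpha AX(Z+V)\le-\frac\alpha2\|D\|^2.$$
The last step uses $10\kappa^2ZV\le25\kappa^4Z^2+V^2$ and $\alpha AX(Z+V)\le\frac\alpha2X^2+Z^2+V^2$.

Let $\gamma=\eta/\|m\|\le1$. The point $w+\gamma d^*$ lies in $\mathcal W$, because
$$\|(I-\gamma H)v-\gamma\nabla_2f\|\le(1-\gamma/\kappa)\kappa+\gamma=\kappa.$$
Projection is nonexpansive, so $\|d-\gamma d^*\|\le\gamma e$. There are two cases.

- If $e\le\|m\|/2$, then $\|m\|/2\le\|D\|\le3\|m\|/2$. Hence $\Gamma(d)\le\gamma\Gamma(d^*)+C\|D\|\gamma e\le-\frac\alpha8\eta\|m\|+\frac32C\eta e$.
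- If $e>\|m\|/2$, then $\|D\|\le3e$. Hence $\Gamma(d)\le3C\eta e\le-\frac\alpha8\eta\|m\|+(3C+1)\eta e$.

Take $C_1=3C+1$. ∎

**Lemma A.4.** (a) If a flagged report at $w=(x,z,v)$ has error at most $u$, then $x$ is $\epsilon$-stationary.

(b) If a path has $t\ge T_0$ steps and average error at most $12u$, then more than $t/2$ of its steps are flagged.

*Proof.* (a) We have $\|D(w)\|\le2\tau$. Apply Lemma A.2(b).

(b) Otherwise at least $t/2$ steps have $\|m\|>\tau$. Flagged steps leave $\Psi$ unchanged. By Lemma A.3 and (3), the total decrease of $\Psi$ is at least
$$\eta t\Big(\frac{\alpha\tau}{16}-13C_1u\Big)=\eta ut\ge19\kappa^5\Delta.$$
This contradicts Lemma A.2(c). ∎

Call a block $I$ *heavy* if $\bar e(I)\ge64u$.

**Lemma A.5.** Suppose that $I\cup I^+$ is on the stack and that consecutive reports of the path differ by at most $3u$. Then more than $|I|/4$ epochs of $I^+$ are corrupted in each of these cases:

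(a) $I$ is heavy and passes;

(b) $\bar e(I)\le7u$ and $I$ fails.

*Proof.* One step changes $D$ by at most $4\kappa\eta=u$. So the errors of consecutive steps differ by at most $4u$, and $|e_{i+1}-e_i|\le4us$.

Choose a test of $I$ uniformly at random, and let $Y$ be the mean of $e_i$ over the positions that it selects. We claim that
$$\mathbb EY=\bar e(I),\qquad \operatorname{Var}Y\le4u\,\bar e(I).\tag{4}$$
If $b=0$, then $Y$ is constant and (4) is clear.

Let $b>0$, so that $s2^b\le2^a$. For cells $c\ne c'$, the vector $\pi(\phi(c-c'))$ is uniform, and $\beta$ is uniform and independent of $\phi$. Thus the selected positions are uniform in their cells and pairwise independent. This gives the mean in (4).

Let $Y_c$ be the selected error in cell $c$. It is nonnegative, and its range has length at most $4us2^b$. Therefore
$$\operatorname{Var}Y_c\le\mathbb E(Y_c-\min Y_c)^2\le4us2^b\,\mathbb EY_c.$$
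Summing over the cells gives $\operatorname{Var}Y\le4us2^{b-a}\bar e(I)$, which proves (4).

In an uncorrupted epoch, the average distance measured by the test is within $u$ of $Y$.

(a) By (4) and Chebyshev's inequality, $\mathbb P(Y\le\bar e(I)/2)\le16u/\bar e(I)\le1/4$. So at least $3|I|/4$ tests have $Y>32u$. Each of them raises an alarm unless its epoch is corrupted. Since fewer than $|I|/2$ alarms were raised, the claim follows.

(b) By Markov's inequality, fewer than $|I|/4$ tests have $Y>30u$. Any other test raises an alarm only in a corrupted epoch. Since at least $|I|/2$ alarms were raised, the claim follows. ∎

**Proof of Lemma 4.12.** Let $k'$ be the number of corrupted epochs in $I\cup I^+$. If $|I|=1$, then its anchor error exceeds $u$, so $k'\ge1$. If one half of $I$ is heavy, then Lemma A.5(a) gives $k'>|I|/8$.

In the remaining case, let $\mathcal J$ be the family of maximal heavy proper sub-blocks of $I$. They are disjoint. The dyadic parent of each $J\in\mathcal J$ is a proper sub-block that is not heavy, so $\sum_{i\in J}e_i<128u|J|$.

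A position of $I$ outside these blocks has $e_i<64u$, and it has $e_i\le u$ if its epoch is uncorrupted. Hence
$$7|I|<128\sum_{J\in\mathcal J}|J|+64k'+|I|.\tag{5}$$

Each interval $J\cup J^+$ lies in $I\cup I^+$. By Lemma A.5(a), more than an eighth of its epochs are corrupted. Take a minimal subfamily of these intervals with the same union. Among three intervals with a common point, one is covered by the other two, so the subfamily covers each position at most twice. Its total length is therefore at most $16k'$.

It follows that $\sum_{J\in\mathcal J}|J|\le16k'$. Substituting in (5) gives $6|I|<2112k'$, that is, $k'>|I|/352$. ∎

### A.2 Proof of Theorem 4.5

**Length of an epoch.** Since $s4^{b+1}>j$, a test of a block of length $j$ makes $2^a<2\sqrt{sj}$ queries. An epoch runs at most one test for each block length. So it makes at most
$$\sum_{2^r\le M}2\sqrt{s2^r}\le7\sqrt{sM}\le10\sqrt{T_0}\le10sp$$
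test queries, and it lasts at most $11s$ rounds.

**Invariant.** After each iteration, consecutive reports of the path differ by at most $3u$, and every audit completed on the stack has passed. Indeed, a new violation involves the new epoch, and every rule deletes a top segment containing that epoch.

**Charging.** We claim that whenever $q$ epochs are deleted,
$$q\le704\,k'+\frac{4\ell}s,\tag{6}$$
where $k'$ counts the corrupted rounds and $\ell$ counts the flagged steps in those epochs.

*Rule 1.* The offending pair lies in the deleted epochs. Two consecutive clean reports differ by at most $u+u+u$. Hence $k'\ge1$, while $q\le2$.

*Rule 2.* Here $q=2|I|$. Rule 1 did not apply, so consecutive reports differ by at most $3u$. The audit of each proper sub-block of $I$ ended before the last position of $I^+$, so it passed by the invariant. If $\bar e(I)\le7u$, use Lemma A.5(b). Otherwise use Lemma 4.12. In both cases $k'>|I|/352$.

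*Rule 3.* Here $q=2M$. If $k'>M/352$, then (6) holds. Otherwise Lemma 4.12 gives $\bar e(I)\le7u$ for $I=\{1,\dots,M\}$.

A clean step has error at most $u$, and any step of epoch $i$ has error at most $e_i+4us$. So the total error of the first $sM$ steps is at most
$$usM+7usM+4usk'\le12usM.$$
Lemma A.4(b) gives $\ell>sM/2$, which proves (6).

**Conclusion.** In $R$ rounds, at least $R/(11s)-1$ epochs are completed. At most $2M-1$ remain on the stack, and each of the others is deleted exactly once. Summing (6) gives
$$R\le11s\Big(2M+704k+\frac{4|\mathcal C|}s\Big)\le44T_0+7744\,sk+44|\mathcal C|.$$
Thus $|\mathcal C|>20k$ as soon as $R>44T_0+8624\,sk$. This threshold is $O(T+k+k\sqrt T/p)$.

At most $k$ entries of $\mathcal C$ come from corrupted rounds, and all others are $\epsilon$-stationary by Lemma A.4(a). The random choice therefore fails with probability less than $1/20$. Adding the failure probability of Lemma A.1 proves the theorem. ∎

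### A.3 Proof of Theorem 4.6

Let $f^{(n)}(x,y)=F(x)$, $g^{(n)}(x,y)=y^2/2$ and $x_0=z_0=0$. Then $\mathcal L=F$. The assumptions hold whenever $\nabla F$ is $1$-Lipschitz and $F(0)-\inf F\le\Delta$.

**The term $T$.** We use the lower bound of [Carmon et al., 2020], in the batched form given by the noise-free case of the construction for randomized algorithms in [Arjevani et al., 2023]:

> There is an absolute constant $c>0$ with the following property. For every $p$ and every $T\ge1/c$, there is a distribution over such functions $F$, in a sufficiently large dimension, on which any randomized algorithm that receives exact values and gradients at $p$ points per round queries no $\epsilon$-stationary point in its first $cT$ rounds, with probability at least $1/2$.

Treating the output as one more query gives $R=\Omega(T)$, even without an attacker.

**The terms in $k$.** Assume $T\ge256$. Let $h=\sqrt\Delta$ and $W=\Delta/(2\epsilon)\ge2h$. Draw $\theta$ uniformly from $[0,W)$. Define $F_\theta:\mathbb R\to\mathbb R$ by $F_\theta(0)=0$ and
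$$F_\theta'(x)=-2\epsilon+\big(h-\operatorname{dist}(x,\theta+W\mathbb Z)\big)_+.$$
This derivative is $1$-Lipschitz, and its integral over a period is $h^2-2\epsilon W=0$. So $F_\theta$ is periodic, and $F_\theta(0)-\inf F_\theta\le2\epsilon W=\Delta$.

Let $U_\theta=\{x:\operatorname{dist}(x,\theta+W\mathbb Z)<h\}$. Outside $U_\theta$ we have $F_\theta'=-2\epsilon$, so $U_\theta$ contains every $\epsilon$-stationary point. A fixed $x$ lies in $U_\theta$ with probability $2h/W=4/\sqrt T$.

While its budget lasts, the attacker corrupts exactly the rounds that contain a query with $x\in U_\theta$. In those rounds it sends the replies of the linear function $F(x)=-2\epsilon x$. Thus it acts only when training comes near a stationary point.

Fix the algorithm's randomness, and consider the reference run in which all replies come from the linear function. This run does not depend on $\theta$. Let $K$ be the number of its rounds that contain a query in $U_\theta$. Then $\mathbb EK\le4pR/\sqrt T$.

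If $K\le k$, the attacked run coincides with the reference run, by induction on the rounds. Hence
$$\mathbb P(\text{success})\le\mathbb P(K>k)+\frac4{\sqrt T}.$$
The first term vanishes if $R\le k$. By Markov's inequality, it is at most $1/4$ if $R\le(k+1)\sqrt T/(16p)$. In either case, some $\theta$ makes the success probability at most $1/2$. Therefore
$$R>\max\Big\{k,\ \frac{(k+1)\sqrt T}{16p}\Big\}.$$

Finally, when $R\le k$, a clock-aware attacker can simulate the linear function in all rounds, including its values. This proves the last statement of the theorem. ∎

### A.4 Proof of Theorem 4.7

Let $2^{\rho}$ be the least power of two that is at least $T_0+2k$. Put
$$h=\big\lceil8\ln\big(20(\rho+1)2^{\rho}\big)\big\rceil,\qquad \zeta=\frac u{2\rho+3}.$$
We work on the event of Lemma A.1 for this $\zeta$. Starting from the empty path, the server calls $\mathrm{Extend}(\rho)$ and outputs any flagged point of the final path.

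> **Extend$(r)$**
>
> 1. If $r=0$, append one step to the path. Otherwise call $\mathrm{Extend}(r-1)$ twice.
> 2. Hold a *review* of exactly $h2^r$ rounds. Query each surviving step of this call $h$ more times. Assign these queries to distinct rounds uniformly at random, and leave the other rounds idle.
> 3. If some step has at most $h/2$ fresh reports within $2(r+1)\zeta$ of its stored report, delete all steps of this call.

The total number of rounds is $2^\rho(1+(\rho+1)h)=O((T+k)\log^2(T+k))$.

Both the timetable and the set of corrupted rounds are fixed in advance. Call a review *spoiled* if more than a quarter of its rounds are corrupted.

In an unspoiled review, the rounds assigned to a given step form a uniform $h$-subset. By Hoeffding's inequality for sampling without replacement, more than half of them are clean, except with probability $e^{-h/8}$. There are at most $(\rho+1)2^\rho$ pairs of a step and a review. So, with probability at least $19/20$, every step has a clean majority in every unspoiled review.

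On this event, an unspoiled review of level $r$ has two properties:

- it deletes nothing if all errors are at most $(2r+1)\zeta$;
- everything it keeps has error at most $(2r+3)\zeta$.

Consequently, a call of level $r\ge1$ deletes steps only if its own review, or that of one of its two children, is spoiled. A call of level $0$ does so only if its review is spoiled or the round of its step is corrupted.

Reviews occupy disjoint sets of rounds, so the sum of $2^r$ over the spoiled reviews is at most $4k/h$. A spoiled review of level $r$ accounts for at most $2^r+2^{r+1}$ deleted steps. Since $h\ge12$, at most $k+12k/h\le2k$ steps are deleted in total, and at least $T_0$ remain.

The last review is unspoiled, because $k<h2^\rho/4$. So every remaining error is at most $(2\rho+3)\zeta=u$. By Lemma A.4, the final path has a flagged step, and every flagged step gives an $\epsilon$-stationary point. ∎

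### A.5 Proof of Theorem 4.8

Let $\hat\Psi$ be $\Psi$ with $D_v$ replaced by $\hat D_v$. Since $\sigma=0$ and $f(x,z)$ is reported, a clean reply determines $\hat D(w)$ and $\hat\Psi(w)$ exactly.

Put $\nu=\eta u/3$. We have $\|D_v\|\le1+\kappa$ and $\|\hat D-D\|\le2\kappa^2/\lambda$. So some $\lambda=O(\epsilon^{-2})$ ensures $\|\hat D-D\|\le u$ and $|\hat\Psi-\Psi|\le\nu$ on $\mathcal W$. By Lemma A.3 and (3), a clean unflagged step decreases $\Psi$ by at least $3\nu$. It therefore decreases $\hat\Psi$ by at least $\nu$.

The server first learns $\hat\Psi(w_0)$ by a majority vote over $2k+1$ rounds. It then keeps a stack of states $w_0,\dots,w_j$, initially with $j=0$. Call $w_i$ *good* if $\hat\Psi(w_i)\le\hat\Psi(w_0)-i\nu$, and *bad* otherwise. In each round the server queries $w_j$ and acts as follows.

- If $j>0$ and the reply says that $w_j$ is bad, it pops $w_j$.
- Otherwise, if the report $m$ is flagged, it appends the current $x$ to $\mathcal C$.
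- Otherwise it pushes $S(w_j,m)$.

Let $Q$ be the number of good states on the stack minus the number of bad ones. Initially $Q=1$. A clean round pops a bad state, pushes a good state, or extends $\mathcal C$. A corrupted round decreases $Q$ by at most one.

By Lemma A.2(c), a good state has index at most $(18\kappa^5\Delta+2\nu)/\nu\le3T_0+2$. So $Q\le3T_0+3$ at all times. After $R'$ rounds,
$$1+(R'-k-|\mathcal C|)-k\le3T_0+3.$$
Taking $R'=3T_0+22k+3$ gives $|\mathcal C|>20k$. At most $k$ entries come from corrupted rounds. By Lemma A.4(a), a uniformly random entry is $\epsilon$-stationary with probability greater than $19/20$. ∎
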